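\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand\spn[1]{{\left\|#1\right\|_{sp}}}
\newcommand\E{\mathbb{E}}

\title{On the Loss of Periodic Policies in Approximate Value Iteration: \\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When Value Iteration is run with errors on a $\gamma$-discounted Markov Decision Process, Scherrer showed that cycling through the last $m$ greedy policies, rather than keeping only the last one, multiplies the guarantee on the loss by $\frac{1-\gamma}{1-\gamma^m}$. We give a short proof of this theorem, with its exact constants and in the span seminorm, that never estimates the distance from the iterates to the optimal value. Once the errors are counted as rewards, the first $k$ greedy policies solve a $k$-step problem exactly, and the constant of the theorem is simply a bound on the span of these extra rewards. The period $m$ enters only afterwards, through one line of monotonicity.
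\end{abstract}

\vspace{1cm}
Fix a Markov Decision Process\footnote{The state space need not be finite, as long as the rewards, $v_0$ and the errors are bounded and measurable.} with reward $r$, discount factor $\gamma<1$, optimal value $v_*$ and stationary optimal policy $\pi_*$, and let $T_\pi v=r_\pi+\gamma P_\pi v$ be the Bellman operator of a stationary policy $\pi$. From any initial function $v_0$, Value Iteration with errors $\epsilon_1,\epsilon_2,\dots$ produces policies\footnote{Ties between greedy policies are broken arbitrarily. Inequalities between functions are pointwise.} and values such that, for $j\ge 1$,
\begin{align*}
&T_{\pi_j}v_{j-1} \ge T_\pi v_{j-1} \quad \mbox{for all } \pi, \\
&v_j = T_{\pi_j}v_{j-1}+\epsilon_j .
\end{align*}
We will use the basic facts that $T_\pi$ is monotone, that $T_\pi(v+c)=T_\pi v+\gamma c$ for a constant $c$, and that $T_\pi v_*\le v_*=T_{\pi_*}v_*$ (Bellman's equation). The classical guarantee for this algorithm \cite{ndp} concerns the last policy. Here it is in the form given in \cite[Theorem~1]{scherrer}.

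\begin{theorem}
\label{stationary}
Let $k\ge 1$, suppose that\footnote{We write $\spn{f}=\sup f-\inf f$ for the span seminorm.} $\spn{\epsilon_j}\le\epsilon$ for $1\le j<k$, and put
\[
B=\frac{\gamma-\gamma^k}{1-\gamma}\,\epsilon+\gamma^k\spn{v_*-v_0}.
\]
Then $\|v_*-v_{\pi_k}\|_\infty\le \frac{B}{1-\gamma}$.
\end{theorem}

This is the case $m=1$ of Theorem~\ref{main} below and will be proved with it. We keep the same $k$, $\epsilon$ and $B$ throughout. The constant $B$ has a meaning of its own: it bounds the loss of playing $\pi_k,\dots,\pi_1$ once each and acting optimally afterwards. The reason is that these policies maximize a perturbed payoff, and maximizing a perturbed payoff costs at most the span of the perturbation.

\begin{proposition}
\label{once}
$T_{\pi_k}\cdots T_{\pi_1}v_*\ \ge\ v_*-B$.
\end{proposition}

\begin{proof}
Fix a state $s_0$. To each trajectory $s_0,a_0,s_1,\dots,a_{k-1},s_k$, attach a payoff and a perturbation,
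\[
X=\sum_{t=0}^{k-1}\gamma^t r(s_t,a_t)+\gamma^k v_*(s_k),
\qquad
Z=\sum_{t=1}^{k-1}\gamma^t\epsilon_{k-t}(s_t)+\gamma^k(v_0-v_*)(s_k).
\]
Adding the spans of the terms of $Z$ gives $\spn{Z}\le B$. If policies $\sigma_k,\dots,\sigma_1$ are played in this order, the expectations of $X$ and of $X+Z$ are, respectively, the values at $s_0$ of
\[
T_{\sigma_k}\cdots T_{\sigma_1}v_*
\qquad\mbox{and}\qquad
T_{\sigma_k}\bigl(\cdots T_{\sigma_2}(T_{\sigma_1}v_0+\epsilon_1)\cdots+\epsilon_{k-1}\bigr).
\]
The second expression is largest for the greedy choices $\sigma_j=\pi_j$. To see this, read it from the inside out: if $f\le v_{j-1}$, then $T_{\sigma_j}f\le T_{\sigma_j}v_{j-1}\le v_j-\epsilon_j$, with equality when $f=v_{j-1}$ and $\sigma_j=\pi_j$. So, writing $\E$ for the expectation under $\pi_k,\dots,\pi_1$ and $\E_*$ for that under $\pi_*,\dots,\pi_*$, we have $\E[X+Z]\ge\E_*[X+Z]$, and therefore
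\[
(T_{\pi_k}\cdots T_{\pi_1}v_*)(s_0)=\E X\ \ge\ \E_*X-(\E Z-\E_*Z)\ \ge\ v_*(s_0)-B. \qedhere
\]
\end{proof}

We come to the main result of \cite{scherrer}, in which the controller goes back to $\pi_k$ after every $m$ steps.

\begin{theorem}[{Scherrer \cite[Theorem~2]{scherrer}}]
\label{main}
For $1\le m\le k$, let $\pi_{k,m}$ be the policy that repeats the block $\pi_k,\pi_{k-1},\dots,\pi_{k-m+1}$ forever. Then
\[
\|v_*-v_{\pi_{k,m}}\|_\infty\ \le\ \frac{B}{1-\gamma^m}
\ =\ \frac{1}{1-\gamma^m}\left(\frac{\gamma-\gamma^k}{1-\gamma}\,\epsilon+\gamma^k\spn{v_*-v_0}\right).
\]
\end{theorem}

In the light of Proposition~\ref{once}, the bound reads as follows. Switching to optimal play after $m$ steps is at least as good as switching after $k$ steps, so a single block costs at most $B$. This cost is paid once per period, for a total of $B(1+\gamma^m+\gamma^{2m}+\cdots)$.

\begin{proof}[Proof of Theorem~\ref{main}]
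Let $u=v_{\pi_{k,m}}$, $L=\|v_*-u\|_\infty$ and $M=T_{\pi_k}\cdots T_{\pi_{k-m+1}}$, so that $Mu=u$ by periodicity. Proposition~\ref{once}, the inequality $T_\pi v_*\le v_*$ and monotonicity give
\begin{equation}
\label{chain}
v_*-B\ \le\ T_{\pi_k}\cdots T_{\pi_1}v_*\ \le\ Mv_*\ \le\ M(u+L)\ =\ u+\gamma^m L .
\end{equation}
Since $u\le v_*$, it follows that $L\le B+\gamma^m L$.
\end{proof}

We close with a comparison to earlier work. The proof in \cite{scherrer}, which reappears for the max-norm in \cite{sl}, has four parts. It unrolls the last $m$ iterations to compare $T_{\pi_k}v_{k-1}$ with $v_{\pi_{k,m}}$. It bounds $\|v_*-v_j\|_\infty$ by a second induction, which rests on the contraction of the optimality operator. It applies that bound at $j=k-1$ and at $j=k-m$, through two triangle inequalities, and adds up three geometric sums from which $m$ cancels. Finally, it recenters $v_0$ and the errors to pass from the max-norm to the span. The argument above unrolls the algorithm once and ends on the same inequality $L\le B+\gamma^mL$, but it needs none of the other three parts: $B$ appears in one piece, as a span, before $m$ is chosen. A longer analysis by Lesner and Scherrer \cite{ls} covers Modified Policy Iteration, with a weaker dependence on $v_0$. They also show that the bound is attained for every period when $v_0=v_*$.

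The ingredients have precedents. Proposition~\ref{once} is a form of the known fact that errors only add up in finite-horizon dynamic programming; see Kakade \cite{kakade} and the discussion in \cite[Section~3]{ls}. Estimates of this kind for the whole reversed sequence of policies are found in Kozuno et al.\ \cite[Lemma~1]{kozuno} and in Xi and Xie \cite[Theorem~56]{xixie}, who credit the guarantee for fitted Q-iteration to Jiang. Regarding approximate values as exact values of a perturbed process is a device used, for instance, by Zanette, Wainwright and Brunskill \cite{zanette}, and bounding the loss in terms of itself is as in Singh and Yee \cite{singh}. What we have not seen elsewhere is the reduction of the periodic bound to the finite-horizon one. It comes from ending the $k$-step payoff with $v_*$, which allows the $k-m$ oldest policies to be deleted at no cost in the second inequality of \eqref{chain}.

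\begin{thebibliography}{9}

\bibitem{ndp}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\newblock {\em Neuro-Dynamic Programming}.
\newblock Athena Scientific, 1996.

\bibitem{kakade}
S.~M. Kakade.
\newblock {\em On the Sample Complexity of Reinforcement Learning}.
\newblock PhD thesis, University College London, 2003.

\bibitem{kozuno}
T.~Kozuno, W.~Yang, N.~Vieillard, T.~Kitamura, Y.~Tang, J.~Mei, P.~M\'enard, M.~G. Azar, M.~Valko, R.~Munos, O.~Pietquin, M.~Geist, and Cs.~Szepesv\'ari.
\newblock KL-entropy-regularized RL with a generative model is minimax optimal.
\newblock arXiv:2205.14211, 2022.

\bibitem{ls}
B.~Lesner and B.~Scherrer.
\newblock Tight performance bounds for approximate modified policy iteration with non-stationary policies.
\newblock arXiv:1304.5610, 2013.

\bibitem{scherrer}
B.~Scherrer.
\newblock On the use of non-stationary policies for infinite-horizon discounted Markov decision processes.
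\newblock arXiv:1203.5532, 2012.

\bibitem{sl}
B.~Scherrer and B.~Lesner.
\newblock On the use of non-stationary policies for stationary infinite-horizon Markov decision processes.
\newblock In {\em Advances in Neural Information Processing Systems 25}, 2012. arXiv:1211.6898.

\bibitem{singh}
S.~Singh and R.~Yee.
\newblock An upper bound on the loss from approximate optimal-value functions.
\newblock {\em Machine Learning}, 16(3):227--233, 1994.

\bibitem{xixie}
S.~Xi and T.~Xie.
\newblock Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation.
\newblock arXiv:2612.22753, 2026.

\bibitem{zanette}
A.~Zanette, M.~J. Wainwright, and E.~Brunskill.
\newblock Provable benefits of actor-critic methods for offline reinforcement learning.
\newblock arXiv:2108.08812, 2021.

\end{thebibliography}

\end{document}
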